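# Generating all vertices of a polyhedron in fixed dimension: under SETH the exponent is asymptotically d/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khachiyan, Boros, Borys, Elbassioni and Gurvich proved that generating the vertices of an unbounded polyhedron is NP-hard when the dimension is part of the input. We determine how this difficulty grows with the dimension. Assuming the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon>0$ and every sufficiently large fixed $d$, time $n^{(1/3-\varepsilon)d}$ does not suffice to decide whether a polyhedron given by $n$ inequalities in $\mathbb R^d$ has a vertex outside a given list of at most $d/3$ vertices. The constant $1/3$ cannot be raised: for every fixed $d\ge 3$, all vertices can be generated in time $n^{\lfloor d/3\rfloor+1}$ times a polynomial, depending on $d$, in their number and in the length of the coefficients.

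**Keywords:** polyhedron, vertex enumeration, bounded face, fixed dimension, output-sensitive algorithm, Strong Exponential Time Hypothesis

## 1 Introduction and Main Results

Let $P=\{x\in\mathbb R^d\mid Ax\ge b\}$ be a polyhedron given by $n$ inequalities with integer coefficients of at most $L$ bits, where $L\ge\log_2 n$. Denote by $v$ the number of its vertices and by $f$ the number of its nonempty bounded faces. A bounded face is determined by at most $d+1$ of its vertices, so $f\le v^{d+1}$. Throughout, $d$ is fixed, algorithms are deterministic, and the constants in $O(\cdot)$ may depend on $d$.

We consider the problem of generating all vertices of $P$. Khachiyan et al. [2005] showed that, if the dimension may grow, it is NP-complete to decide whether a given list of vertices is incomplete. In fixed dimension the problem is polynomial, and the question is the degree of the polynomial. Define the *exponent of vertex generation* $\alpha(d)$ as the infimum of all $\alpha$ for which the vertices can be generated in time
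$$n^{\alpha}\,\big((v+1)L\big)^{O(1)}.$$
Computing all faces of $P$, bounded or not, gives $\alpha(d)\le\lfloor d/2\rfloor$ for $d\ge2$ [McMullen, 1970, Chazelle, 1993].

Our lower bound assumes SETH [Impagliazzo and Paturi, 2001]. This hypothesis says that for every $\delta>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNFs in $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

**Theorem 1** *Assume SETH, and let $0<\varepsilon<1/3$. For every sufficiently large fixed $d$, the following problem cannot be solved in time $n^{(1/3-\varepsilon)d}L^{O(1)}$: given a polyhedron $P\subseteq\mathbb R^d$ and a list $\mathcal X$ of at most $d/3$ of its vertices, decide whether $P$ has a vertex outside $\mathcal X$.*

The Upper Bound Theorem might suggest that a better reduction would reach $d/2$. Our second result shows that Theorem 1 already has the right constant.

**Theorem 2** *For every fixed $d\ge3$, all bounded faces of a polyhedron $P\subseteq\mathbb R^d$ with at least one vertex can be generated in time $n^{\lfloor d/3\rfloor+1}f^2L^{O(1)}$.*

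We first derive some consequences and discuss earlier work. Sections 2 and 3 contain the proofs of the two theorems. Section 4 proves an arithmetic statement needed in Section 2.

### 1.1 Bounded Faces and the Exponent of Vertex Generation

**Corollary 1** *We have $\alpha(d)\le\lfloor d/3\rfloor+1$ for $d\ge3$. Under SETH, $\alpha(d)/d\to1/3$ as $d\to\infty$, and this remains true if the running time is allowed to depend on $v$ through an arbitrary factor $g(v)$.*

**Proof:** The upper bound follows from Theorem 2 and $f\le v^{d+1}$, since the existence of a vertex can be tested by a rank computation and one linear program. For the lower bound, run a generation algorithm for the time it is allowed when $v=|\mathcal X|$. The list is complete if and only if the algorithm stops within this time with output $\mathcal X$. Since $|\mathcal X|\le d/3$, the factor $g(|\mathcal X|)$ is bounded by a constant, and Theorem 1 applies. □

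For bounded polyhedra the corresponding exponent is $1$, because gift wrapping takes time linear in $n$ and polynomial in the number of faces [Swart, 1985]. Under SETH, unboundedness thus raises the exponent from $1$ to about $d/3$. The result is asymptotic: it gives no lower bound for a particular small $d$, and the degree of our upper bound as a polynomial in $v$ grows with $d$.

The NP-hardness theorem of Khachiyan et al. was extended to polyhedra with 0/1 vertices by Boros et al. [2011], again in unbounded dimension. Herrmann et al. [2013] compute the bounded faces when the vertices are already known. The work closest to Theorem 2 is that of Eppstein and Löffler [2013]. They find all vertices by $O(n^j)$ linear programs when no bounded face has dimension above $j$. We use their key lemma, and treat the bounded faces of large dimension by a second method.

In fixed dimension, Erickson [1999] proved lower bounds on the number of sidedness queries needed to count the facets of a convex hull. His instances have many facets. We know of no published lower bound for general algorithms that is comparable to Theorem 1.

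### 1.2 Vertices of a Polytope in a Half-Space

Corollaries 3 and 4 of Khachiyan et al. [2005] state that it is NP-hard to generate the vertices of a polytope that lie in an open half-space, or off a given face. Define the exponent of such a problem as above, with $v$ the number of vertices to be generated.

**Corollary 2** *Given a polytope $Q\subseteq\mathbb R^d$ by inequalities and an affine function $h$, the problem of generating the vertices of $Q$ with $h>0$ has exponent $\alpha(d)$. This also holds if $h\ge0$ on $Q$, in which case the task is to generate the vertices off a face. Under SETH both exponents are $(1/3+o(1))d$.*

**Proof:** Let $Q=\{x\mid Ax\ge b\}$ be nonempty, and consider the cone $\{(\lambda,x)\mid \lambda\ge0,\ Ax\ge\lambda b\}$. Cut it by the hyperplane on which the homogenization of $h$ equals $1$. The vertices of this section correspond to the vertices of $Q$ with $h>0$.

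Conversely, form the same cone from a polyhedron $P$ that has a vertex, and cut it by the hyperplane on which the $n+1$ slacks sum to $1$. The section is a polytope on which $\lambda\ge0$, and its vertices with $\lambda>0$ correspond to the vertices of $P$.

Both sections lie in $d$-dimensional affine spaces and are given by $n+1$ inequalities with $O(L)$-bit coefficients. □

### 1.3 Packing Boolean Vectors into Integers

To prove Theorem 1 we must evaluate a linear number of clauses using a constant number of coordinates. For this we pack Boolean vectors into integers in a way that respects sums and products.

An *$(m,T)$-expression* $\mathcal E$ is a formal sum of at most $T$ products, each having between $1$ and $m$ factors from $\{0,1\}^D$. Evaluating it coordinatewise gives a vector $\operatorname{val}(\mathcal E)\in\{0,\dots,T\}^D$. For a map $\psi$ from $\{0,1\}^D$ to a commutative ring, let $\psi(\mathcal E)$ be the result of evaluating $\mathcal E$ after replacing each factor $\xi$ by $\psi(\xi)$.

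**Proposition 1** *For every $m\ge2$ there is an integer $C_m$ with the following property. Fix $T\ge2$. For all large $D$ one can construct in time $2^{o(D)}$ a map*
$$\psi:\{0,1\}^D\to\{0,1,\dots,T^{C_mD}-1\}$$
*and a decoder that returns $\operatorname{val}(\mathcal E)$ on input $\psi(\mathcal E)$, for every $(m,T)$-expression $\mathcal E$. After the construction, both can be evaluated in time polynomial in $D$.*

Packing by Chinese remaindering, followed by guessing the packed value, was used for geometric lower bounds by Williams [2018] and Chen [2020]. Saha et al. [2026] reached constant dimension by using towers of number fields with split primes, and proved a statement of this type for inner products. The use of such towers is their idea. We need products of more than two factors and a bit length logarithmic in $T$, so we give a full proof.

## 2 Proof of Theorem 1

The reduction has three steps. We show how to hide a vertex behind a simplex. We then encode certain systems of equations at a cost of about three dimensions per unknown index. Finally, we express satisfiability by such systems. We write $[M]=\{1,\dots,M\}$.

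### 2.1 Hiding a Vertex

Let $X=\{x\in\mathbb R^p\mid Bx\ge\beta\}$, where the system includes an upper and a lower bound on every coordinate. The set $X$ may be empty. For $j\in[k]$ let $\Phi_j=\max_{t\in[M]}\varphi_{jt}$, where the $\varphi_{jt}$ are affine functions on $\mathbb R^p$. Denote by $\hat\varphi_{jt}(\lambda,x)$ the linear form with $\hat\varphi_{jt}(1,x)=\varphi_{jt}(x)$.

Let $P$ be the set of all $(\lambda,x,z)\in\mathbb R\times\mathbb R^p\times\mathbb R^k$ satisfying
$$\lambda\ge0,\qquad Bx\ge\lambda\beta,\qquad z_j\ge\hat\varphi_{jt}(\lambda,x)\ \text{ for all } j,t,\qquad \sum_{j=1}^k z_j=1. \tag{1}$$
After eliminating $z_k$, this is a polyhedron in $\mathbb R^{p+k}$. Put $\mathcal X=\{(0,0,e_j)\mid j\in[k]\}$, where $e_j$ is the $j$th unit vector. These points play the role that the short negative cycles play in Khachiyan et al. [2005].

**Lemma 1** *The points of $\mathcal X$ are vertices of $P$. There is a further vertex if and only if $\sum_j\Phi_j(x)>0$ for some $x\in X$.*

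**Proof:** If $\lambda=0$, the bounds on the coordinates force $x=0$, and then $z\ge0$. So the face $\lambda=0$ is the simplex with vertex set $\mathcal X$. In particular, every nonempty face of $P$ has a vertex. Note that at $(0,0,e_j)$ the inequalities for $z_j$ are slack and all other inequalities are tight.

Let $(\lambda,x,z)$ be a vertex with $\lambda>0$. If no inequality for $z_j$ were tight there, then $(0,0,e_j)$ would satisfy with equality every constraint that is tight at this vertex, which is impossible. Hence $z_j=\lambda\Phi_j(x/\lambda)$ for all $j$. Thus $x/\lambda\in X$ and $\sum_j\Phi_j(x/\lambda)=1/\lambda>0$.

Conversely, let $x\in X$ and $S=\sum_j\Phi_j(x)>0$. The point $(1,x,\Phi_1(x),\dots,\Phi_k(x))/S$ lies in $P$, and for each $j$ some inequality for $z_j$ is tight there. The smallest face containing this point is therefore disjoint from $\mathcal X$, and it has a vertex. □

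### 2.2 Selection Systems

Fix positive integers $s$ and $K$, put $k=sK$, and partition $[k]$ into sets $J_1,\dots,J_K$ of size $s$. A *selection system* consists of positive integers $M,R$ and affine functions $g_0$ and $g_{jt}$ ($j\in[k]$, $t\in[M]$) on $\mathbb R^K$ with integer coefficients. It is *solvable* if there are $t_1,\dots,t_k\in[M]$ and $r\in[0,R]^K$ with
$$g_0(r)=0\qquad\text{and}\qquad\sum_{j\in J_b}g_{jt_j}(r)=0\quad\text{for all } b\in[K]. \tag{2}$$

We represent the choice of $t_j$ by a vertex of a polygon that moves slightly with $r$. Products of polygons were used for hardness proofs by Knauer et al. [2015], and the deformation is in the spirit of Amenta and Ziegler [1999].

**Lemma 2** *Consider a selection system whose numbers, including $M$ and $R$, have at most $\Lambda$ bits. One can construct $(sM^2)^K$ polyhedra in $\mathbb R^{3k+K}$, each with a list of $k$ vertices, such that the system is solvable if and only if one of the lists is incomplete. Each polyhedron has $O(M)$ inequalities with $O(\Lambda)$-bit coefficients and is constructed in time $M\Lambda^{O(1)}$.*

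**Proof:** Divide all $g_{jt}$ by a common integer of $O(\Lambda)$ bits, so that $|g_{jt}|\le1/(4s)$ on $[0,R]^K$. For $x=(r,u,w)\in\mathbb R^K\times\mathbb R^k\times\mathbb R^k$ define
$$\varphi_{jt}(x)=2tu_j-t^2+g_{jt}(r)-w_j,\qquad \Phi_j=\max_{t\in[M]}\varphi_{jt}.$$
For each $\sigma\in[sM^2]^K$, let $X_\sigma$ be defined by
$$r\in[0,R]^K,\qquad u\in[0,M]^k,\qquad w\in[0,M^2+1]^k,\qquad g_0(r)=0,$$
$$\sum_{j\in J_b}w_j=\sigma_b\quad\text{for all } b\in[K], \tag{3}$$
$$\varphi_{jt}(x)\le-\tfrac12|u_j-t|\quad\text{for all } j\in[k],\ t\in[M]. \tag{4}$$
Each condition (4) is a pair of linear inequalities. By (4), we have $\Phi_j\le0$ on $X_\sigma$. We claim that the system is solvable if and only if $\sum_j\Phi_j$ vanishes at some point of some $X_\sigma$.

Suppose it vanishes at $x\in X_\sigma$. Then for each $j$ there is a $t_j$ with $\varphi_{jt_j}(x)=0$. By (4) we get $u_j=t_j$, and hence $w_j=t_j^2+g_{jt_j}(r)$. Now (3) gives
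$$\sum_{j\in J_b}g_{jt_j}(r)=\sigma_b-\sum_{j\in J_b}t_j^2 .$$
The right side is an integer and the left side has absolute value at most $1/4$. Both are therefore zero, and (2) holds.

Conversely, given a solution of (2), put $u_j=t_j$, $w_j=t_j^2+g_{jt_j}(r)$ and $\sigma_b=\sum_{j\in J_b}t_j^2$. The bounds and (3) hold, and $\varphi_{jt_j}(x)=0$. For $t\ne t_j$ we have
$$\varphi_{jt}(x)=-(t-t_j)^2+g_{jt}(r)-g_{jt_j}(r)\le-(t-t_j)^2+\tfrac12\le-\tfrac12|t-t_j| .$$
So $x\in X_\sigma$ and all $\Phi_j(x)$ are zero, which proves the claim.

If $X_\sigma$ is nonempty, the convex function $\sum_j\Phi_j$ attains its maximum at a vertex of $X_\sigma$. The dimension is fixed, so by Cramer's rule this maximum is a rational number of $O(\Lambda)$ bits. Hence there is a number $\eta=2^{-O(\Lambda)}$, depending only on $s$, $K$ and $\Lambda$, such that the maximum is either $0$ or less than $-\eta$.

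Now apply Lemma 1 to $X_\sigma$ and the functions $\Phi_1+\eta,\Phi_2,\dots,\Phi_k$, and clear denominators. The dimension is $(K+2k)+k$. □

### 2.3 From Satisfiability to Selection Systems

Fix $\kappa$ and $\Delta$, put $\chi=\kappa\Delta$, and assume $K\ge2\chi$. Let $\Gamma$ be a $\kappa$-CNF in $N$ variables, with $N$ large, in which every variable occurs in at most $\Delta$ clauses. We may assume that no clause is empty or contains a variable twice. Put
$$\ell=\left\lceil\frac{N}{s(K-\chi)}\right\rceil,\qquad M=2^\ell. \tag{5}$$

**Lemma 3** *There are an integer $R$ with $\log_2R\le CN\log_2(sK+1)/K$, where $C$ depends only on $\chi$, and at most $R+1$ selection systems with parameters $M,R$ and $O(N)$-bit coefficients, such that $\Gamma$ is satisfiable if and only if one of them is solvable. They can be constructed in total time $2^{o(N)}+RMN^{O(1)}$.*

**Proof:** *Groups and blocks.* Each variable shares a clause with fewer than $\chi$ other variables. Color the variables greedily with colors $1,\dots,\chi$ so that the variables of each clause get distinct colors.

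Cut each color class into as few *groups* of at most $s\ell$ variables as possible. This gives at most $N/(s\ell)+\chi\le K$ groups. Add empty groups of color $1$ to obtain exactly $K$. Cut group $b$ into $s$ possibly empty *blocks* of at most $\ell$ variables, indexed by $J_b$. For each block, let $t\in[M]$ run through all its truth assignments, with repetitions if necessary.

Each clause meets a sequence of groups of strictly increasing colors, which we call its *route*. For $a\in\{0\}\cup[K]$ and $b\in[K]$, write $a\prec b$ if $a=0$ or if group $a$ has a smaller color than group $b$.

*Slots.* A group meets at most $\Delta s\ell$ clauses. Hence each clause shares a group with fewer than $D=\chi s\ell$ other clauses. Greedily give each clause a *slot* in $[D]$, so that clauses meeting a common group have different slots.

For $j\in J_b$, $t\in[M]$ and $a\prec b$, define $\xi(a,j,t)\in\{0,1\}^D$ as follows. Its $i$th coordinate is $1$ if and only if some clause with slot $i$ has both of these properties:

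- it has a literal in block $j$ that is false under $t$;
- its route enters $b$ directly from $a$, or begins at $b$ in case $a=0$.

Define $\zeta(b)\in\{0,1\}^D$ to have $i$th coordinate $1$ if and only if the route of some clause with slot $i$ ends at $b$.

For an assignment $\mathbf t=(t_1,\dots,t_k)$ consider the expression
$$\mathcal E(\mathbf t)=\sum\ \xi(0,j_1,t_{j_1})\,\xi(b_1,j_2,t_{j_2})\cdots\xi(b_{h-1},j_h,t_{j_h})\,\zeta(b_h).$$
The sum is over all $h\ge1$, all sequences of groups $b_1\prec\dots\prec b_h$, and all $j_1\in J_{b_1},\dots,j_h\in J_{b_h}$. A term uses at most one block of each color. So $\mathcal E(\mathbf t)$ is an $(m,T)$-expression with $m=\chi+1$ and $T=(k+1)^\chi$.

Suppose that some term has $i$th coordinate $1$. Each of its factors is then witnessed by a clause with slot $i$. The witnesses of consecutive factors meet a common group, so they coincide. This single clause has route $b_1,\dots,b_h$, and all its literals are false. Conversely, a falsified clause yields a term with a $1$ in its slot. Therefore
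$$\mathbf t\text{ satisfies }\Gamma\iff\operatorname{val}(\mathcal E(\mathbf t))=0. \tag{6}$$

*The equations.* Take $\psi$ from Proposition 1, and put $R=T^{1+mC_mD}$. With $r_0=1$, the equations
$$r_b=\sum_{j\in J_b}\ \sum_{a\prec b}\psi(\xi(a,j,t_j))\,r_a,\qquad b\in[K], \tag{7}$$
determine $r_1,\dots,r_K$ uniquely, in order of increasing color. Expanding them shows that each $r_b$ is a sum of at most $T$ products of at most $\chi$ values of $\psi$, so $0\le r_b\le R$. The same expansion gives
$$\sum_{b=1}^K\psi(\zeta(b))\,r_b=\psi(\mathcal E(\mathbf t)). \tag{8}$$

For each $y\in\{0,\dots,R\}$ on which the decoder returns the zero vector, form the selection system
$$g_0(r)=\sum_{b=1}^K\psi(\zeta(b))\,r_b-y,\qquad g_{jt}(r)=s\sum_{a\prec b}\psi(\xi(a,j,t))\,r_a-r_b\quad(j\in J_b).$$
Since $|J_b|=s$, the last $K$ equations of (2) are equivalent to (7). By (8), the system is solvable if and only if $y=\psi(\mathcal E(\mathbf t))$ for some $\mathbf t$. By (6) and the choice of the values $y$, one of the systems is solvable if and only if $\Gamma$ is satisfiable.

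Finally, $D\le3\chi N/K$ for large $N$, and $\log_2T=\chi\log_2(sK+1)$. This gives the bound on $R$. The bounds on the coefficients and on the time follow from Proposition 1. □

### 2.4 The Running Time

We use the sparsification lemma [Impagliazzo et al., 2001, Impagliazzo and Paturi, 2001] in the following form. For all $\kappa$ and $\delta>0$ there is a $\Delta$ such that any $\kappa$-CNF in $N$ variables can be rewritten, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ $\kappa$-CNFs in the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

Suppose that for some $\varepsilon\in(0,1/3)$ the problem of Theorem 1 can be solved in time $n^{(1/3-\varepsilon)d}L^{O(1)}$ for infinitely many $d$. Put $s=\lceil3/\varepsilon\rceil$. Let $\kappa$ be arbitrary, and take $\Delta$ from the sparsification lemma with $\delta=\varepsilon/2$. Choose one of these dimensions $d$, large in terms of $\varepsilon$, $\kappa$ and $\Delta$, and put $K=\lfloor d/(3s+1)\rfloor$.

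Apply Lemmas 3 and 2 to a sparse formula. We obtain at most $(R+1)(sM^2)^K$ polyhedra in dimension $(3s+1)K\le d$, each with a list of $sK\le d/3$ vertices. Place them in $\mathbb R^d$ by adding coordinates fixed to zero. They have $n=O(M)$ and $L=O(N)$. So the formula can be decided in time
$$2^{o(N)}\cdot R\cdot M^{2K+(1/3-\varepsilon)d}.$$
By (5) and $d<(3s+1)(K+1)$, this is at most $2^{(\theta+o(1))N}$, where
$$\theta=\frac{C\log_2(sK+1)}{K}+\frac{2K+(\frac13-\varepsilon)(3s+1)(K+1)}{s(K-\chi)} .$$
The numbers $s$, $\chi$ and $C$ do not depend on $K$. As $K\to\infty$, therefore, $\theta$ tends to
$$\frac2s+\Big(\frac13-\varepsilon\Big)\Big(3+\frac1s\Big)\ \le\ 1-3\varepsilon+\frac7{3s}\ <\ 1-2\varepsilon .$$
Thus $\theta<1-2\varepsilon$ if $d$ was chosen large enough.

Summing over the at most $2^{\varepsilon N/2}$ sparse formulas, we decide satisfiability of $\kappa$-CNFs in time $O(2^{(1-\varepsilon)N})$. As $\kappa$ was arbitrary, this contradicts SETH. □

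## 3 Proof of Theorem 2

Write the inequalities as $a_i\cdot x\ge b_i$, $i\in[n]$. Since $P$ has a vertex, the linear function $\sum_ia_i$ is positive on every nonzero recession direction of $P$. The vertices, and suitable generators of the recession cone, have coordinates of $O(L)$ bits. Hence, for a sufficiently small $\eta=2^{-O(L)}$, the linear function
$$c=\sum_{i=1}^na_i+(\eta,\eta^2,\dots,\eta^d)$$
is positive on all nonzero recession directions and takes distinct values on distinct vertices.

It follows that $c$ attains its minimum over a nonempty face $F$ at a unique vertex $\operatorname{low}(F)$. The face $F$ is bounded if and only if $c$ is bounded above on it, and then the maximum is attained at a unique vertex $\operatorname{top}(F)$. In fixed dimension, each of these linear programs takes time $nL^{O(1)}$ [Megiddo, 1984].

The next lemma is due to Eppstein and Löffler [2013, Lemma 1 and the proof of Lemma 2]. We include a short proof.

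**Lemma 4** *For every vertex $x$ of $P$ there are a bounded face $F^-$ and a face $F^+$ such that $\operatorname{top}(F^-)=x=\operatorname{low}(F^+)$ and $\dim F^-+\dim F^+\ge\dim P$.*

**Proof:** Let $Z$ be the cone of feasible directions at $x$. It is pointed, and $c$ vanishes on none of its extreme rays. For $y\in Z$, the decompositions $y=y^-+y^+$ with $y^-,y^+\in Z$ form a nonempty compact set. Choose one that maximizes $c\cdot y^+$.

The smallest face of $Z$ containing $y^-$ has no extreme ray on which $c$ is positive. Otherwise a short vector along that ray could be moved from $y^-$ to $y^+$, increasing $c\cdot y^+$. Likewise, the smallest face containing $y^+$ has no extreme ray on which $c$ is negative.

So $Z$ is covered by finitely many sums $Z^-+Z^+$ of faces, with $c\le0$ on $Z^-$ and $c\ge0$ on $Z^+$. One of these sums has dimension $\dim Z=\dim P$. Take the corresponding two faces of $P$. □

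Put $h=\lfloor d/3\rfloor\ge1$. For $I\subseteq[n]$, let $P_I$ be the face on which the inequalities in $I$ are tight. We represent a face by the set of all inequalities tight on it. The smallest face containing two given faces is then represented by the intersection of their sets.

The algorithm keeps a collection of bounded faces, without repetitions. It applies the following rules, each once to each possible argument, until nothing remains to be done.

1. For every $I$ with $|I|\le h$ and $P_I\ne\emptyset$, store $\operatorname{low}(P_I)$.
2. For every stored face $G$ and stored vertex $y$, store the smallest face containing both, if it is bounded.
3. For every stored face $G$ of dimension $h$, list all faces $F\supset G$ of dimension $h+1$, and store $\operatorname{top}(F)$ for each bounded one.

*Correctness.* By Rule 2, a bounded face is stored once all its vertices are. So it is enough to show that no vertex is missed. Suppose otherwise. Let $x$ be the missed vertex with the smallest value of $c$, and take $F^-$ and $F^+$ from Lemma 4.

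If $\dim F^-\le h$, then $F^+$ is reached from $P$ by passing to a facet at most $h$ times. Each such step is achieved by making one inequality tight. Thus $F^+=P_I$ with $|I|\le h$, and Rule 1 stores $x$.

If $\dim F^->h$, choose an $(h+1)$-dimensional face $F$ of $F^-$ containing $x$, and a facet $G$ of the polytope $F$ not containing $x$. All vertices of $G$ have smaller values of $c$ than $x$, so $G$ is stored. Then Rule 3 stores $\operatorname{top}(F)=x$. Both cases contradict the choice of $x$.

*Running time.* Rule 1 solves $O(n^h)$ linear programs, and Rule 2 solves at most $f^2$.

For Rule 3, consider the cone $\{y\mid a_i\cdot y\ge0\text{ for all } i\text{ tight on }G\}$. Its lineality space has dimension $h$, and the faces $F$ to be listed correspond to the extreme rays of its quotient by that space. These rays correspond in turn to the vertices of a cross-section, which is a polytope given by at most $n$ inequalities in dimension at most $d-h-1\le2h+1$.

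This polytope has $O(n^h)$ vertices [McMullen, 1970]. After finding its affine hull by $O(n)$ linear programs, we can list them within time $n^{h+1}L^{O(1)}$ [Chazelle, 1993]. Each vertex costs one more linear program.

Computing the representation of a face and looking it up also take time $nL^{O(1)}$. The total time is $(fn^{h+1}+f^2n)L^{O(1)}$, which proves Theorem 2. □

## 4 Proof of Proposition 1

We use two known results.

**(a)** There are a prime $p$ and a constant $\rho\ge1$ such that, for every power of two $q$, there is a totally real number field of degree $q$ and discriminant at most $\rho^q$ in which $p$ splits completely.

This is a standard consequence of the Golod–Shafarevich theorem. An infinite totally real pro-2 extension of $\mathbb Q$ whose finite subextensions have these properties, with $p=101$ and $\rho=3\cdot5\cdot7\cdot11\cdot13\cdot17$, is given in Alon et al. [2026, proof of Theorem 1.1]. All degrees $2^i$ occur, because an infinite pro-2 group has open subgroups of every index $2^i$.

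**(b)** For a lattice in $\mathbb R^q$, the covering radius times the length of a shortest nonzero vector of the dual lattice is at most $q/2$ [Banaszczyk, 1993].

Call a map $\psi$ from $\{0,1\}^D$ to the nonnegative integers *faithful* if $\psi(\mathcal E)=\psi(\mathcal E')$ implies $\operatorname{val}(\mathcal E)=\operatorname{val}(\mathcal E')$ for all $(m,T)$-expressions $\mathcal E,\mathcal E'$. We first show that faithful maps with small values exist.

**Lemma 5** *For every $m$ there is a positive integer $c_m$ such that, for all $T\ge2$ and $D\ge1$, some faithful map has all its values below $T^{c_mD}$.*

**Proof:** Take a field as in (a) with $D\le q<2D$. Its ring of integers $\mathcal O$ is a lattice in $\mathbb R^q$ under the $q$ real embeddings. The dual lattice is the inverse different, whose nonzero elements have field norm at least $\rho^{-q}$ in absolute value. By the inequality of arithmetic and geometric means, they have Euclidean length at least $\sqrt q/\rho$. By (b), the covering radius of $\mathcal O$ is at most $\rho\sqrt q/2$.

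Choose $e$ with $T<p^e\le pT$. Since $p$ splits completely, $\mathcal O/p^e\mathcal O\cong(\mathbb Z/p^e\mathbb Z)^q$. Keeping $D$ of the coordinates gives a surjective ring homomorphism $\pi:\mathcal O\to(\mathbb Z/p^e\mathbb Z)^D$ that vanishes on $p^e\mathcal O$. By the bound on the covering radius, every $\xi\in\{0,1\}^D$ has a preimage $\omega(\xi)\in\mathcal O$ of length at most $H\sqrt q$, where $H=p\rho T$.

Let $\mathcal E,\mathcal E'$ be $(m,T)$-expressions, and put $\gamma=\omega(\mathcal E)-\omega(\mathcal E')$. Let $S$ be the set of vectors occurring in them, so that $|S|\le2mT$. For an embedding $\tau$ put
$$\mu_\tau=1+\sum_{\xi\in S}\tau(\omega(\xi))^2 .$$
Then $|\tau(\gamma)|\le2T\mu_\tau^{m/2}$, and the average of $\mu_\tau$ over the $q$ embeddings is at most $1+2mTH^2$. The inequality of the means now gives
$$|\operatorname{Norm}(\gamma)|\le W:=\Big(2T\,(1+2mTH^2)^{m/2}\Big)^q. \tag{9}$$

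Choose $E$ with $W<p^E\le pW$, and a prime ideal $\mathfrak p$ above $p$. Complete splitting gives $\mathcal O/\mathfrak p^E\cong\mathbb Z/p^E\mathbb Z$. Let $\psi(\xi)\in\{0,\dots,p^E-1\}$ represent the class of $\omega(\xi)$ modulo $\mathfrak p^E$.

If $\psi(\mathcal E)=\psi(\mathcal E')$, then $\gamma\in\mathfrak p^E$, so $p^E$ divides $\operatorname{Norm}(\gamma)$. By (9), this forces $\gamma=0$. Applying $\pi$ shows that $\operatorname{val}(\mathcal E)$ and $\operatorname{val}(\mathcal E')$ agree modulo $p^e>T$, and hence are equal.

Finally, $pW\le T^{c_mD}$ for a suitable $c_m$, since $T\ge2$, $q<2D$, and $p$ and $\rho$ are absolute constants. □

To make the construction effective, we apply Lemma 5 to short vectors only, so that no number field has to be computed. Put $D_0=\lceil\frac12\log_2D\rceil$. As $m$ and $T$ are fixed, there are $2^{O(\sqrt D\log D)}$ maps on $\{0,1\}^{D_0}$ with values below $T^{c_mD_0}$, and $D^{O(1)}$ expressions over $\{0,1\}^{D_0}$. Exhaustive search therefore finds a faithful map $\psi_0$ in time $2^{o(D)}$, together with a table of all pairs $(\psi_0(\mathcal E),\operatorname{val}(\mathcal E))$.

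All numbers $\psi_0(\mathcal E)$ are smaller than $U=T^{1+mc_mD_0}$, and $D\le U\le D^{O(1)}$. Put $\nu=\lceil D/D_0\rceil$. For large $D$, the prime number theorem gives distinct primes $p_1,\dots,p_\nu$ in $(U,U^2]$, and a sieve finds them in time polynomial in $D$.

Cut each $\xi\in\{0,1\}^D$ into pieces $\xi^1,\dots,\xi^\nu$ of length $D_0$, padding the last with zeros. Let $\psi(\xi)$ be the least nonnegative integer with
$$\psi(\xi)\equiv\psi_0(\xi^i)\pmod{p_i}\qquad\text{for all } i\in[\nu].$$
Since $\nu D_0\le2D$, we have $\psi(\xi)<U^{2\nu}\le T^{C_mD}$ with $C_m=4(1+mc_m)$.

For an expression $\mathcal E$, let $\mathcal E^i$ be obtained by replacing every factor by its $i$th piece. Because $p_i>U$, the remainder of $\psi(\mathcal E)$ modulo $p_i$ is exactly $\psi_0(\mathcal E^i)$. The decoder looks up the $\nu$ remainders in the table and concatenates the results, reporting failure if a remainder is absent. On input $\psi(\mathcal E)$ it returns $\operatorname{val}(\mathcal E)$. □
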